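\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ve}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{On the Structure of Poisson Multinomial Distributions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding $n$ independent random standard basis vectors of $\mathbb{R}^k$ produces an
$(n,k)$-\emph{Poisson Multinomial Distribution} (PMD). Daskalakis, Kamath and Tzamos showed that,
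up to error $\ve$ in total variation, every PMD is a discretized Gaussian plus an independent PMD
with $\poly(k/\ve)$ summands. We give a short proof of their theorem in its detailed form,
including the block structure and the eigenvalue bound. The only result we import is a textbook
estimate from one-dimensional Poisson approximation. In particular, we prove from scratch the
multivariate central limit theorem that we use, with error $O(k^2(\sqrt k+\log\sigma)/\sigma)$ when
the non-zero eigenvalues of the covariance matrix are at least $\sigma^2\ge1$. The proof also lowers
the number of non-Gaussian summands from roughly $k^{26}/\ve^{8}$ to $\tilde O(k^{15}/\ve^4)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ agents independently choose among $k$ options, each according to their own
probabilities, and that we count how often each option is chosen. The vector of counts is
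$X=\sum_{i=1}^n X_i$, where the $X_i$ are independent and take values in $\{e_1,\dots,e_k\}$. Its
law is called an $(n,k)$-Poisson Multinomial Distribution. This paper gives short arguments for the
known answers to two questions:
\begin{enumerate}
\item What does an arbitrary PMD look like, up to error $\ve$ in total variation distance?
\item When does a discretized Gaussian alone approximate it well?
\end{enumerate}

\paragraph{Structure of PMDs}
Daskalakis, Kamath and Tzamos answered the first question with the following theorem, on which they
built their covers and learning algorithms for PMDs.

\begin{theorem}[PMD Structure \cite{DKT15}]\label{thm:main}
Let $X$ be an $(n,k)$-Poisson multinomial random vector and let $\ve>0$. There are a discretized
Gaussian $G$ and an independent $(\poly(k/\ve),k)$-Poisson multinomial random vector $Y$ such that
$\dtv(X,G+Y)\le\ve$.
\end{theorem}

Their proof rests on the central limit theorem (CLT) of Valiant and Valiant \cite{VV10}, whose error
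grows with $n$. After rounding the parameters, which they analyze through a two-stage sampling
process adapted from \cite{DP08}, they sort the summands into exponentially many classes, gather the
classes into buckets, and apply the CLT to each bucket. The resulting discretized Gaussians must then
be merged. This takes further lemmas on adding rounded Gaussians, on changing the coordinate that the
rounding omits, and on the behavior of eigenvalues under these operations.

Two later papers removed $n$ from the CLT. Daskalakis, De, Kamath and Tzamos \cite{DDKT16} deduce
their CLT from the structure theorem, so it cannot be used to prove that theorem. Diakonikolas, Kane
and Stewart \cite{DKS16} argue independently, by Fourier analysis, and use the saddlepoint method to
make the error polynomial in $k$. Their result would dispense with the buckets, but only by moving the
difficulty into the saddlepoint analysis. There is also the general theory of discrete normal
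approximation of Barbour, Luczak and Xia \cite{BLX18}. Its constants depend on the ratios between the
eigenvalues of the covariance matrix, and for PMDs these ratios are unbounded.

We prove Theorem~\ref{thm:main} without any of these results. The precise statement is
Theorem~\ref{thm:struct}. It contains the detailed version \cite[Theorem~5]{DKT15}, with the same
parameters, and it allows $Y$ to have only $\tilde O(k^{15}/\ve^4)$ summands.

\paragraph{Additional Results: A Size-Free CLT}
The main saving comes from a direct answer to the second question. The rounding in the statement is
recalled in Definition~\ref{def:round}.

\begin{theorem}[Size-Free CLT]\label{thm:clt}
Let $X$ be an $(n,k)$-Poisson multinomial random vector with mean $\mu$ and covariance matrix
$\Sigma$, all of whose non-zero eigenvalues are at least $\sigma^2$, where $\sigma\ge1$. Let $G$ be
the structure preserving rounding of $\cN(\mu,\Sigma)$ with respect to the blocks of $X$ and any
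choice of pivots. Then
\[
\dtv(X,G)\le k(k-1)\,\frac{\sqrt k+\ln(5\sigma)}{\sigma}.
\]
\end{theorem}

\subsection{Approach}\label{sec:approach}

\paragraph{Structure}
We first round the parameters so that almost none of them is tiny but positive. We then set aside
the summands that involve a rarely used pair of coordinates. These form $Y$, and one application of
Theorem~\ref{thm:clt} handles everything else. The rounding rule is essentially that of
\cite[Lemma~1]{DKT15}, and the deletion and the path argument that follows it adapt ideas from
Lemmas~3 and~5 of that paper. The analysis of the rounding is different: it reduces to one variance
computation, in the style of Chatterjee, Diaconis and Meckes \cite{CDM05}.

\paragraph{Central limit theorem}
As observed in \cite{DDKT16}, the covariance matrix of a PMD is the Laplacian of a weighted graph on
the coordinates. Consequently Stein's operator for the Gaussian is a sum of terms, one for each edge
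$ab$, involving a derivative in the direction $e_a-e_b$. The PMD satisfies an exact identity for the
\emph{difference} in the same direction, obtained by switching one summand between $e_a$ and $e_b$.
To match the two, we add to $X$ an independent uniform multiple of $e_a-e_b$ for every edge. Averaging
over this noise turns each derivative into a difference with no error. Each edge then contributes
$O(\ln(5\sigma)/\sigma)$, whatever its weight, and $n$ never appears.

The individual ingredients are known. The identity is that of Stein's exchangeable pair, used in one
dimension in \cite{CDM05,Rol07,RR15}. R\"ollin and Ross \cite[Theorem~3.6]{RR15} derive
near-invariance under shifts from it, as we do, and \cite{BLX18} use exchangeable pairs in higher
dimensions. The solution of Stein's equation is due to Barbour and G\"otze \cite{Bar90,Got91}; see
\cite{Rai18} for the trigonometric parametrization and \cite{GMS18} for regularity estimates with a
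logarithmic loss. The law of the noise is a box spline \cite{BHR93}. Our contribution is to combine
them edge by edge, in equation~\eqref{eq:edge}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Parameters}\label{sec:params}
We assume $k\ge2$ and $\ve\le1$, the other cases being trivial. The construction has two free
parameters $c$ and $t$, and two derived ones, $\sigma$ and $\eta$:
\begin{equation}\label{eq:params}
0<c\le\frac1k,\qquad t\ge\frac{2k^4}{c},\qquad
\sigma=\sqrt{\frac{tc}{2k^4}}\ge1,\qquad \eta=\frac{c}{2k}.
\end{equation}
The choice made in \cite{DKT15} is, for constants $\delta_c,\delta_t>0$,
\begin{equation}\label{eq:dkt}
c=\left(\frac{\ve^2}{k^5}\right)^{1+\delta_c},\qquad
t=\left(\frac{k^{19}}{c\,\ve^6}\right)^{1+\delta_t}.
\end{equation}

\subsection{Definitions}
The letter $i$ indexes summands, and $a,b\in[k]$ index coordinates. For a Poisson multinomial random
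vector $X=\sum_iX_i$ and $a\ne b$, write
\[
p_{ia}=\Pr[X_i=e_a],\qquad w_{ab}=\sum_i p_{ia}p_{ib},\qquad v_{ab}=e_a-e_b.
\]

\begin{definition}
The \emph{graph} of $X$ has vertex set $[k]$ and edge set $\cE=\{ab: a<b,\ w_{ab}>0\}$. Its connected
components are the \emph{blocks} of $X$.
\end{definition}

The covariance matrix of $X$ has off-diagonal entries $-w_{ab}$ and zero row sums, so
\begin{equation}\label{eq:lap}
\Sigma=\sum_{ab\in\cE}w_{ab}\,v_{ab}v_{ab}^T .
\end{equation}
Thus $\Sigma$ is block diagonal, and its range $V$ consists of the vectors that sum to zero on every
block. Each $X_i$ is supported within one block, so the block sums of $X$ are deterministic integers.
We write $\Sigma_B$ for the submatrix of $\Sigma$ indexed by a block $B$.

\begin{definition}[\cite{DKT15}]\label{def:round}
Fix a partition of $[k]$ into blocks and one \emph{pivot} in each block. For $x\in\mathbb{R}^k$,
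obtain $R(x)$ by replacing each non-pivot coordinate $x_a$ with
$\lfloor x_a\rceil=\lfloor x_a+\frac12\rfloor$ and adjusting the pivots to keep all block sums
unchanged. If a Gaussian has a covariance matrix that is block diagonal for this partition, its image
under $R$ is its \emph{structure preserving rounding}.
\end{definition}

Note that $R(z+x)=z+R(x)$ for $z\in\mathbb{Z}^k$.

\section{Structure of PMDs}\label{sec:structure}

Here is the quantitative form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:struct}
Let $c,t,\sigma$ satisfy \eqref{eq:params}, and let $X$ be an $(n,k)$-Poisson multinomial random
vector. There are a structure preserving rounding $G$ of a Gaussian and an independent Poisson
multinomial random vector $Y$ with at most\footnote{To reach a prescribed number of summands, pad $Y$
with copies of the constant $e_1$ and subtract them from the mean of the Gaussian.} $tk^2$ summands
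such that
\begin{equation}\label{eq:main}
\dtv(X,G+Y)\le k(k-1)\left(2\sqrt c+\frac{\sqrt k+\ln(5\sigma)}{\sigma}\right).
\end{equation}
In every block of the Gaussian's covariance matrix, all non-zero eigenvalues are at least
$\frac{tc}{2k^4}$. The right side of \eqref{eq:main} is at most $\ve$ for the parameters
\eqref{eq:dkt}, and also for a choice with $tk^2=O(k^{15}\ve^{-4}\log^2(k/\ve))$.
\end{theorem}

We describe the three steps here and prove the lemmas in Appendix~\ref{sec:details}.

\paragraph{Step 1}
Assign to each summand a \emph{home}, namely one of its most likely coordinates. Homes stay fixed from
now on. By moving probability to and from the homes, we eliminate nearly all small positive parameters.

\begin{lemma}\label{lem:round}
At a cost of at most $2k(k-1)\sqrt c$ in total variation distance, the parameters of $X$ can be
changed so that
\begin{enumerate}
\item[(i)] every summand $i$ with home $a$ has $p_{ia}\ge\frac1{2k}$, and
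\item[(ii)] for all $a\neq b$, at most one summand $i$ with home $a$ has $0<p_{ib}<\eta$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2}
Next we remove a few summands so that the others have no small non-zero eigenvalue. This step incurs
no error.

\begin{lemma}\label{lem:peel}
Under (i) and (ii), one can remove at most $tk^2$ summands so that the covariance matrix of the sum of
the others has all its non-zero eigenvalues at least $\sigma^2$.
\end{lemma}

\paragraph{Step 3}
Theorem~\ref{thm:clt} replaces the remaining summands by a Gaussian. To prove that theorem, let
$X,\mu,\Sigma,\sigma$ be as in its statement, and set
\[
U=\sum_{ab\in\cE}\xi_{ab}\,v_{ab},
\]
where the $\xi_{ab}$ are uniform on $[-\frac12,\frac12]$ and independent of each other and of $X$.
Adding $U$ makes $X$ nearly Gaussian, and rounding afterwards nearly restores the law of $X$.

\begin{lemma}\label{lem:gauss}
$\dtv\big(X+U,\ \cN(\mu,\Sigma)\big)\le k(k-1)\big(\tfrac13+\ln(5\sigma)\big)/\sigma$.
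\end{lemma}

\begin{lemma}\label{lem:shift}
$\dtv\big(X,\ R(X+U)\big)\le k(k-1)\sqrt{k/3}\,/\sigma$.
\end{lemma}

Applying $R$ to both distributions in Lemma~\ref{lem:gauss} cannot increase their distance. Since
$\frac13+\sqrt{k/3}\le\sqrt k$, Theorem~\ref{thm:clt} follows from the triangle inequality.

\appendix

\section{Useful Tools}\label{sec:tools}

\subsection{Probability Metrics}
The distance $\dtv(W,Z)=\sup_A|\Pr[W\in A]-\Pr[Z\in A]|$ does not increase when we apply the same map
to $W$ and $Z$, or add the same independent vector to both. On a Euclidean space it equals the
supremum of $\E h(W)-\E h(Z)$ over smooth, compactly supported $h$ with $|h|\le\frac12$.

\subsection{Stein's Equations}

The following standard estimate is the one result that we quote.

\begin{fact}[Lemma 1.1.1 of \cite{BHJ92}]\label{fact:chen}
Let $P$ be Poisson with mean $m>0$, and let $A\subseteq\mathbb{Z}_{\ge0}$. There is a function
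$g:\mathbb{Z}_{\ge0}\to\mathbb{R}$ with $|g|\le m^{-1/2}$ such that
$m\,g(j+1)-j\,g(j)=\one[j\in A]-\Pr[P\in A]$ for all $j\ge0$.
\end{fact}

We prove the Gaussian counterpart in the form we need.

\begin{proposition}\label{prop:stein}
Let $Z$ be a standard Gaussian on a Euclidean space $V$, let $h:V\to[-\frac12,\frac12]$ be smooth and
compactly supported, and let $\sigma\ge1$. There is a smooth $f:V\to V$ with $\|f\|\le\pi/4$ such that
\[
\ip{x}{f(x)}-\dv f(x)=h(x)-\E h(Z)\qquad\text{for all }x,
\]
and $\|f(x)-f(x')\|\le\ln(5\sigma)/\sigma$ whenever $\|x-x'\|\le\sqrt2/\sigma$.
\end{proposition}

\begin{proof}
Put $x_\theta=x\cos\theta+Z\sin\theta$, $f_\theta(x)=\E[Z\,h(x_\theta)]$ and
$f=\int_0^{\pi/2}f_\theta\,d\theta$. Gaussian integration by parts gives
$f_\theta(x)=\sin\theta\;\E\nabla h(x_\theta)$, and differentiating the definition gives
$\dv f_\theta(x)=\cos\theta\;\E\ip{Z}{\nabla h(x_\theta)}$. Hence
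\[
\dv f_\theta(x)-\ip{x}{f_\theta(x)}=\E\ip{Z\cos\theta-x\sin\theta}{\nabla h(x_\theta)}
=\frac{d}{d\theta}\E h(x_\theta),
\]
which integrates to the stated equation.

For unit vectors $u,y$ we have $|\ip{u}{f_\theta(x)}|\le\frac12\E|\ip uZ|\le\frac12$, so
$\|f\|\le\pi/4$. Another integration by parts gives
\[
\partial_y\ip{u}{f_\theta(x)}=\cot\theta\;\E\big[\big(\ip uZ\ip yZ-\ip uy\big)\,h(x_\theta)\big].
\]
The product $\ip uZ\ip yZ$ has mean $\ip uy$ and variance $1+\ip uy^2\le2$, and
$\cot\theta\le1/\theta$. So $f_\theta$ is $\frac1{\sqrt2\,\theta}$-Lipschitz. For
$\|x-x'\|\le\sqrt2/\sigma$ we conclude that
\[
\|f(x)-f(x')\|\le\int_0^{\pi/2}\min\Big\{1,\frac1{\sigma\theta}\Big\}\,d\theta
=\frac{1+\ln(\pi\sigma/2)}{\sigma}\le\frac{\ln(5\sigma)}\sigma.\qedhere
\]
\end{proof}

\subsection{An Exchange Identity for PMDs}

\begin{proposition}\label{prop:exchange}
Let $X=\sum_iX_i$ be a Poisson multinomial random vector with mean $\mu$. For $a\ne b$, define
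$D_{ab}=\sum_ip_{ib}\one[X_i=e_a]-w_{ab}$. Then $\E|D_{ab}|\le\sqrt{w_{ab}}$,
\begin{equation}\label{eq:drift}
X-\mu=\sum_{ab\in\cE}(D_{ab}-D_{ba})\,v_{ab},
\end{equation}
and every function $g$ satisfies
\begin{equation}\label{eq:exchange}
w_{ab}\,\E\big[g(X+v_{ab})-g(X)\big]=\E\big[D_{ab}\,g(X)-D_{ba}\,g(X+v_{ab})\big].
\end{equation}
\end{proposition}

\begin{proof}
The variable $D_{ab}$ has mean zero and variance at most $\sum_ip_{ib}^2p_{ia}\le w_{ab}$. When
$X_i=e_a$ we have $X_i-\E X_i=\sum_{b\ne a}p_{ib}v_{ab}$, and summing over $i$ gives \eqref{eq:drift}.
Finally, $X-X_i$ is independent of $X_i$, so
\[
\E\big[(w_{ab}+D_{ab})\,g(X)\big]=\sum_ip_{ia}p_{ib}\,\E g(X-X_i+e_a)
=\E\big[(w_{ab}+D_{ba})\,g(X+v_{ab})\big].
\]
Rearranging gives \eqref{eq:exchange}.
\end{proof}

\section{Details from Section~\ref{sec:structure}}\label{sec:details}

\subsection{Rounding the Small Parameters}

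\begin{proof}[Proof of Lemma~\ref{lem:round}]
Process the $k(k-1)$ ordered pairs $(a,b)$ in turn. Let $I$ be the set of summands with home $a$ and
$p_{ib}<\eta$, and let $m=\sum_{i\in I}p_{ib}$. Redistribute the total $m$ among the $p_{ib}$,
$i\in I$, so that all of them lie in $[0,\eta]$ and at most one lies in $(0,\eta)$. Adjust each
$p_{ia}$ to keep $p_{ia}+p_{ib}$ fixed. No other pair alters these $p_{ib}$, so (ii) holds at the end.
A home probability starts at $1/k$ or more and loses at most $(k-1)\eta\le\frac1{2k}$ in total, so (i)
holds throughout.

It remains to show that one pair costs at most $2\sqrt c$, and we may assume $m>0$. Let
$S=\sum_{i\in I}X_i$, let $N$ count the $i\in I$ with $X_i=e_b$, and let $S^\circ=S-Nv_{ba}$. In other
words, $S^\circ$ is the sum obtained by recording every outcome $e_b$ as $e_a$. Let $P$ be an
independent Poisson variable with mean $m$. We claim that, both before and after the redistribution,
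\begin{equation}\label{eq:poisson}
\dtv(S,\ S^\circ+Pv_{ba})\le\sqrt c .
\end{equation}
This suffices, because the redistribution changes neither $m$, nor the law of $S^\circ$, nor the
summands outside $I$.

Fix $A\subseteq\mathbb{Z}^k$. For $y\in\mathbb{Z}^k$, let $g_y$ be the function that
Fact~\ref{fact:chen} provides for the set $\{j\ge0:y+jv_{ba}\in A\}$. Then
\[
\Pr[S\in A]-\Pr[S^\circ+Pv_{ba}\in A]=\E\big[m\,g_{S^\circ}(N+1)-N\,g_{S^\circ}(N)\big].
\]
For $i\in I$, switching $X_i$ from $e_a$ to $e_b$ raises $N$ by one and leaves $S^\circ$ unchanged. So
\[
\E\big[\one[X_i=e_b]\,g_{S^\circ}(N)\big]
=\frac{p_{ib}}{p_{ia}}\,\E\big[\one[X_i=e_a]\,g_{S^\circ}(N+1)\big].
\]
Summing over $i\in I$ shows that the difference of probabilities equals
$\E[(m-\Lambda)\,g_{S^\circ}(N+1)]$, where $\Lambda=\sum_{i\in I}\frac{p_{ib}}{p_{ia}}\one[X_i=e_a]$.
Now $\E\Lambda=m$, and $p_{ib}/p_{ia}\le2k\eta=c$ gives
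$\Var\Lambda\le\sum_{i\in I}p_{ib}^2/p_{ia}\le cm$. The difference is therefore at most
$\sqrt{cm}\cdot m^{-1/2}=\sqrt c$ in absolute value, which proves \eqref{eq:poisson}.
\end{proof}

\subsection{Separating the Sparse Component}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Say that summand $i$ \emph{uses} the ordered pair $(a,b)$, $a\ne b$, if its home is $a$ and
$p_{ib}>0$. As long as some pair is used by at least one but fewer than $t+1$ of the remaining
summands, remove all its users. This happens at most once per pair, so we remove at most
$k(k-1)(t+1)\le tk^2$ summands, since $t\ge k$.

From here on, $w_{ab}$, $\Sigma$ and the blocks refer to the remaining summands. Call $\{a,b\}$
\emph{heavy} if $(a,b)$ or $(b,a)$ is still used. By (i) and (ii), a heavy edge has
\[
w_{ab}\ge t\cdot\frac{\eta}{2k}=\frac{k^2\sigma^2}{2}.
\]
The home of a summand is joined by heavy edges to the rest of its support, so the heavy edges connect
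each block $B$.

Fix any $\pi\in B$, and let $d_a$ be the distance from $\pi$ to $a$ along heavy edges. Then
$\sum_{a\in B}d_a\le1+\dots+(k-1)\le k^2/2$. For $x\in\mathbb{R}^B$, Cauchy--Schwarz along shortest
paths and \eqref{eq:lap} give
\[
\sum_{a\in B}(x_a-x_\pi)^2
\le\sum_{a\in B}d_a\sum_{\text{heavy }\{b,b'\}\subseteq B}(x_b-x_{b'})^2
\le\frac{x^T\Sigma_Bx}{\sigma^2}.
\]
If the coordinates of $x$ sum to zero, the left side is at least $\|x\|_2^2$. So the non-zero
eigenvalues of $\Sigma_B$ are at least $\sigma^2$. (Taking $x_\pi=0$ instead gives the same bound for
all eigenvalues of $\Sigma_B$ with any pivot deleted.)
\end{proof}

\subsection{Proving the Central Limit Theorem}

We may assume that $\cE\neq\emptyset$, since otherwise $X$ is constant and both lemmas are trivial.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Give $V$ the inner product $\ip xy=x^T\Sigma^{+}y$, where $\Sigma^+$ is the pseudoinverse, and write
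$\|\cdot\|$ for its norm. Then $Z\sim\cN(0,\Sigma)$ is a standard Gaussian on $V$. By \eqref{eq:lap},
\begin{equation}\label{eq:frame}
x=\sum_{ab\in\cE}w_{ab}\ip{v_{ab}}{x}\,v_{ab}\qquad\text{for all }x\in V .
\end{equation}
Setting $x=v_{ab}$ and taking the inner product with $v_{ab}$ shows that
$\|v_{ab}\|^2\ge w_{ab}\|v_{ab}\|^4$. Together with the eigenvalue assumption, this gives for every
edge
\begin{equation}\label{eq:norms}
\sqrt{w_{ab}}\,\|v_{ab}\|\le1\qquad\text{and}\qquad\|v_{ab}\|\le\sqrt2/\sigma .
\end{equation}

Let $W=X-\mu+U\in V$. Take $h$ and $f$ as in Proposition~\ref{prop:stein}, and put
$g_{ab}=\ip{v_{ab}}{f}$. By \eqref{eq:frame}, a linear map $M:V\to V$ has trace
$\sum_{\cE}w_{ab}\ip{v_{ab}}{Mv_{ab}}$, so $\dv f=\sum_{\cE}w_{ab}\,\partial_{v_{ab}}g_{ab}$. Stein's
equation and \eqref{eq:drift} now yield
\begin{equation}\label{eq:sum}
\E h(W)-\E h(Z)=\E\ip{U}{f(W)}
+\sum_{ab\in\cE}\E\big[(D_{ab}-D_{ba})\,g_{ab}(W)-w_{ab}\,\partial_{v_{ab}}g_{ab}(W)\big].
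\end{equation}
Since $|\cE|\le k(k-1)/2$, the first term is at most
$|\cE|\cdot\frac12\cdot\frac{\sqrt2}\sigma\cdot\frac\pi4\le\frac{k(k-1)}{3\sigma}$.

Fix an edge $ab$, and drop the subscripts from $v$, $w$ and $g$. Write $W=W'+sv$, where
$s=\xi_{ab}+\frac12$ is uniform on $[0,1]$ and independent of $W'$. We integrate over $s$, and then
apply \eqref{eq:exchange} conditionally on the other noise variables, given which $W'$ is a fixed
translate of $X$:
\[
w\,\E\,\partial_vg(W)=w\,\E\big[g(W'+v)-g(W')\big]=\E\big[D_{ab}\,g(W')-D_{ba}\,g(W'+v)\big].
\]
The term of this edge in \eqref{eq:sum} is therefore exactly
\begin{equation}\label{eq:edge}
\E\Big[D_{ab}\big(g(W)-g(W')\big)+D_{ba}\big(g(W'+v)-g(W)\big)\Big].
\end{equation}
Both $W'$ and $W'+v$ lie within $\|v\|\le\sqrt2/\sigma$ of $W$. By Proposition~\ref{prop:stein}, both
increments of $g$ are at most $\|v\|\ln(5\sigma)/\sigma$ in absolute value. As $\E|D_{ab}|$ and
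$\E|D_{ba}|$ are at most $\sqrt w$, it follows from \eqref{eq:norms} that \eqref{eq:edge} is at most
$2\ln(5\sigma)/\sigma$. Summing over the edges and taking the supremum over $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Fix $A\subseteq\mathbb{Z}^k$, and define $u\in\mathbb{R}^k$ by $u_a=\Pr[X+e_a\in A]$. Applying
\eqref{eq:exchange} to $g(x)=\one[x+e_b\in A]-\frac12$ gives $w_{ab}|u_a-u_b|\le\sqrt{w_{ab}}$. Hence
\[
u^T\Sigma u=\sum_{ab\in\cE}w_{ab}(u_a-u_b)^2\le k^2/2 .
\]
Let $\bar u\in V$ be obtained from $u$ by subtracting its average on each block. For $a,b$ in a common
block,
\[
(u_a-u_b)^2\le2\|\bar u\|_2^2\le2\,u^T\Sigma u/\sigma^2\le k^2/\sigma^2 .
\]
As $A$ was arbitrary, $\dtv(X,X+v_{ab})\le k/\sigma$ for all such $a,b$.

Let $\pi(a)$ be the pivot of the block of $a$. Since $U\in V$,
\[
R(X+U)=X+\sum_{a\text{ not a pivot}}\lfloor U_a\rceil\,v_{a\pi(a)} .
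\]
The coordinate $U_a$ is a signed sum of fewer than $k$ of the noise variables, so
$\E\big|\lfloor U_a\rceil\big|\le2\,\E|U_a|\le2\sqrt{k/12}=\sqrt{k/3}$. Condition on $U$ and perform
the shift one vector $\pm v_{a\pi(a)}$ at a time. Each step costs at most $k/\sigma$, and the expected
number of steps is at most $(k-1)\sqrt{k/3}$.
\end{proof}

\subsection{Assembling the Steps}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Apply Lemma~\ref{lem:round} and then Lemma~\ref{lem:peel}. Let $Y$ be the sum of the removed summands
and $X'$ the sum of the others. These are independent, and $\dtv(X,X'+Y)\le2k(k-1)\sqrt c$. Replacing
$X'$ by the rounded Gaussian $G$ of Theorem~\ref{thm:clt} gives \eqref{eq:main}. The Gaussian has the
covariance matrix of $X'$, so the eigenvalue bound is that of Lemma~\ref{lem:peel}.

The parameters \eqref{eq:dkt} satisfy $c\le\ve^2/k^5$ and $\sigma^2\ge k^{15}/(2\ve^6)$. Thus
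\eqref{eq:params} holds and $\sigma\ge k^7/\ve^3\ge128$. In this range
$\sqrt k\le\frac18\sqrt\sigma$ and $\ln(5\sigma)\le\frac34\sqrt\sigma$, so the right side of
\eqref{eq:main} is at most
\[
k(k-1)\left(2\sqrt c+\frac1{\sqrt\sigma}\right)\le\frac{(k-1)(2k+1)}{k^{5/2}}\,\ve\le\ve .
\]
The last inequality is checked directly for $k=2,3$, and follows from $2k^2\le k^{5/2}$ for $k\ge4$.

Alternatively, take $c=\ve^2/(16k^4)$, and choose $t$ so that $\sigma=Ck^{5/2}\ve^{-1}\ln(k/\ve)$ for
a large absolute constant $C$. Each of the two terms in \eqref{eq:main} then contributes at most
$\ve/2$, and $tk^2=2k^6\sigma^2/c=O(k^{15}\ve^{-4}\log^2(k/\ve))$. Either choice proves
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
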